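# STRATEGIC EXPERIMENTATION: A SHARP BOUND ON THE ENCOURAGEMENT EFFECT

Claude

*Autonomous unpublished manuscript*

This paper measures the encouragement effect in the Brownian two-armed bandit game of Bolton and Harris (1999), allowing any prior with compact support. In symmetric Markov equilibrium, $N$ players never carry out more experimentation in total than a cooperative team of size $n_N$, where $n_N<2$ solves $n^{3/2}+(N+n-2)^{3/2}=N^{3/2}$. (A team of size $n$ stops like a single agent whose discount rate is divided by $n$.) No smaller number works for all such priors. Learning therefore remains incomplete as $N\to\infty$. For two-point priors we compute the limiting cutoff. It is positive, which corrects an assertion of Bolton and Harris.

KEYWORDS: Strategic experimentation, encouragement effect, incomplete learning, gradient estimate.

## 1. INTRODUCTION

THIS PAPER ASKS HOW MANY COOPERATING PLAYERS it takes to explore as far as $N$ self-interested ones. In the game of Bolton and Harris (1999), henceforth BH, players divide their time between a safe action and a risky action of unknown quality, and observe one another's payoffs, which contain Brownian noise. A player may persist at beliefs at which a lone agent would give up, because good results will draw the others in. This is the encouragement effect. Teams provide a natural scale on which to measure it. The symmetric Markov equilibrium goes at least as far as a team of one and at most as far as a team of $N$. Where in this range does it lie?

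The answer is that it never gets as far as two. Fix any prior with compact support, and let $n_N$ solve

$$n^{3/2}+(N+n-2)^{3/2}=N^{3/2}. \tag{1}$$

We show that, in symmetric Markov equilibrium, the players stop at every belief at which a team of size $n_N$ would stop. Here a team of size $n$, not necessarily an integer, is equivalent to one agent with discount rate $r/n$ in place of $r$. For every $N$, the constant is the best possible.

| $N$ | 1 | 2 | 3 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $n_N$ | 1 | $2^{1/3}\approx1.26$ | 1.36 | 1.58 | 1.83 | $\to2$ |

Thus halving a lone agent's discount rate extends the range of experimentation at least as much as giving her any number of companions.

The economic reason is as follows. Where players divide their time between the actions they are indifferent, so the value of one more experiment to each of them equals its entire opportunity cost. It is as though every player paid for every experiment. Companions reduce the wait for information, but not this cost.

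The proof has two parts. The number $n_N$ comes from a benchmark in which the posterior mean has constant volatility. The main work is to show that no prior is more favorable to encouragement than this benchmark. This rests on a gradient estimate for the team problem that holds for every compactly supported prior.

One consequence is that the probability of abandoning a good risky action is bounded away from zero, uniformly in $N$. BH state, after their Theorem 12 and in its proof, that with two states the equilibrium cutoff tends to zero as $N\to\infty$. That statement is incorrect, although the theorem itself stands. We give the correct limit in Section 6.

The best earlier comparison known to us places the equilibrium cutoff strictly between those of teams of size 1 and $N$. Hörner, Klein, and Rady (2022, Section 3) record it for two-state models with Brownian and Poisson payoffs. Keller, Rady, and Cripps (2005) find no encouragement effect when good news is conclusive, Keller and Rady (2010) find one when it is inconclusive, and Li (2021) studies the effect in a model of technological exploration. Keller and Rady (2020), building on Bolton and Harris (2000), allow many states in an undiscounted game, where the effect is absent. We know of no earlier bound for the Brownian game in terms of a team whose size stays bounded as $N$ grows.

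Section 2 sets up the game. Section 3 extends the equilibrium characterization of BH to general priors. Section 4 proves the gradient estimate, and Section 5 deduces the bound. Section 6 returns to two states, computes the limiting cutoff, and proves sharpness.

## 2. THE GAME

There are $N\ge2$ players with discount rate $r>0$. Per unit of time devoted to it, the safe action has known mean payoff $s$, and the risky action yields a Brownian payoff with unknown drift $\mu$ and variance $\sigma^2$. Noise is independent across players, and actions and payoffs are public. The common prior $\pi$ on $\mu$ has compact support and puts mass on both sides of $s$. Unless otherwise stated we normalize $s=0$ and $\sigma=1$. Let $K$ be a bound on $|\mu|$.

The *state* is $(t,y)$, where $t$ is the total time that all players have devoted to the risky action and $y$ is the total payoff it has produced. The posterior is proportional to $e^{\mu y-\mu^2t/2}\pi(d\mu)$. We write

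- $m$ for the posterior mean, and $c=-m$ for the opportunity cost of experimentation;
- $D=m_y>0$ for the posterior variance;
- $\bar u$ for the posterior mean of $\mu^+$, which is the full-information payoff.

We use $t$ as our clock. On this clock the law of the state does not depend on the strategies. It follows $dY=m\,dt+dB$, where $B$ is a Brownian motion generating the same filtration as $Y$, and its generator is

$$\mathcal A=\partial_t+m\,\partial_y+\tfrac12\partial_{yy}.$$

A subscript $t$ denotes evaluation along the path, and a subscript $y$ a derivative. The processes $m_t$ and $\bar u_t$ are bounded martingales, and $dm=D\,dB$. Since $Y_t/t\to\mu$, they converge to $\mu$ and $\mu^+$. We write formulae with the clock starting at 0, because any state can be made the initial one by changing the prior.

Strategies determine how fast calendar time passes. A *Markov strategy* is a Borel function $\xi$ from states to $[0,1]$, giving the share of time spent on the risky action. Suppose that the other players use $\xi$ and that player $i$ uses a progressively measurable $\alpha$ with values in $[0,1]$. Total intensity is $k=\alpha+(N-1)\xi$, calendar time is $T_t=\int_0^t k^{-1}\in[0,\infty]$, and her payoff is

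$$E\int_0^\infty re^{-rT_t}\,\frac{\alpha_t}{k_t}\,m_t\,dt, \tag{2}$$

where $0/0=0$. This is the objective of BH after a change of variable, and we take it as the definition. The *total amount of experimentation* is $\theta=\inf\{t:T_t=\infty\}$. It can be finite even if experimentation tapers off over infinite calendar time.

**DEFINITION 1:** A Markov strategy $\xi$ is a *symmetric equilibrium* if $\alpha=\xi$ maximizes (2) from every state.

For real $n>0$, the *team of size $n$* has value function

$$u_{*n}=\sup_\tau E\int_0^\tau \frac rn e^{-rt/n}m_t\,dt=m+\sup_\tau E\big[e^{-r\tau/n}c_\tau^+\big], \tag{3}$$

where $\tau\le\infty$ is a stopping time. The second form follows by integrating by parts and noting that it never pays to stop when $c<0$. For integer $n$, this is the payoff of each of $n$ players who all experiment until they jointly decide to stop. It is nondecreasing in $n$.

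## 3. SYMMETRIC EQUILIBRIA: EXISTENCE AND UNIQUENESS

### 3.1. *The Equilibrium Equation*

Call a bounded function $u$ of the state *regular* if it is continuous and, from every state, $u_t-\int_0^tG$ is a martingale for some bounded progressively measurable $G$. We call $G$ the *drift* of $u$. Statements about drifts hold almost everywhere.

**LEMMA 2:** *(i) A bounded Borel function $u$ is regular if, for some $C$, $|u_0-Eu_\varepsilon|\le C\varepsilon$ from every state and for every $\varepsilon>0$.*

*(ii) If $f$ is bounded and Borel and $\beta>0$, then $u=\sup_\tau E\int_0^\tau e^{-\beta t}f_t\,dt$ is regular. Its drift satisfies $G\le\beta u-f$, with equality where $u>0$.*

PROOF: (i) For fixed $t'$, the law of $Y_{t'}$ is a mixture of normal laws, and is continuous in total variation in the initial state $(t,y)$ for $t<t'$. Hence $u$ is within $2C\varepsilon$ of a continuous function near any given state, for every $\varepsilon$, and so is continuous. Moreover $u_t+Ct$ is a submartingale and $u_t-Ct$ is a supermartingale. The finite-variation part of $u_t$ is therefore Lipschitz.

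(ii) The function $\hat f=E\int_0^\infty e^{-\beta t}f_t\,dt$ is continuous by (i), and $u-\hat f$ is the value of a discounted stopping problem with bounded continuous reward $-\hat f$. By the standard theory of such problems (Peskir and Shiryaev (2006, Section 2)), $e^{-\beta t}u_t+\int_0^te^{-\beta t'}f_{t'}\,dt'$ is a supermartingale, and a martingale up to the first zero of $u$. As $u\ge0$, the hypothesis of (i) follows, and so do the claims about $G$. *Q.E.D.*

The next definition is the counterpart of equation (10) of BH. It is a reflected backward equation of the kind studied by El Karoui et al. (1997). Put

$$g_N(u,c)=r\max\Big\{c,\frac{u+c}{N}\Big\}.$$

**DEFINITION 3:** A *solution* is a regular function $u$ with $m^+\le u\le\bar u$ whose drift satisfies $G\le g_N(u,c)$, with equality where $u>0$.

**LEMMA 4:** *Let $u$ be a solution. Let $U\ge m^+$ be a bounded continuous adapted process such that $U_t-\int_0^tg_N(U,c)$ is a supermartingale. Then $u_0\le U_0$.*

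PROOF: Let $\tau$ be the first time at which $u\le U$. Before $\tau$ we have $u>U\ge0$, so $u$ has drift $g_N(u,c)\ge g_N(U,c)$. Thus $u-U$, stopped at $\tau$, is a bounded submartingale. Its limit is nonpositive, because $u_t-U_t\le\bar u_t-m_t^+\to0$. *Q.E.D.*

**LEMMA 5:** *For each $N\ge1$ there is exactly one solution $u_\dagger$. It is nondecreasing in $N$, and equals $u_{*1}$ when $N=1$.*

PROOF: Like BH, we use a monotone mapping. Let

$$f(u)=\frac{ru}N-g_N(u,c)=r\min\Big\{\frac mN,\;m+\frac uN\Big\},\qquad \psi(u)=\sup_\tau E\int_0^\tau e^{-rt/N}f(u)_t\,dt.$$

The mapping $\psi$ is nondecreasing and commutes with bounded increasing limits. We have $\psi(u)\le\bar u$, since $f(u)\le r\bar u/N$. Stopping as soon as $m\le0$ shows that $\psi(m^+)\ge m^+$. The iterates of $\psi$ from $m^+$ therefore increase to a fixed point, which is a solution by Lemma 2. When $N=1$, $f(u)=rm$ and the fixed point is $u_{*1}$. Uniqueness follows from Lemma 4. So does monotonicity, since $g_{N+1}(u,c)\le g_N(u,c)$ when $u\ge m$. *Q.E.D.*

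### 3.2. *Equilibrium*

Let $\tau_\dagger$ be the first time at which $u_\dagger=0$, and let

$$\xi_\dagger=\min\Big\{1,\frac{u_\dagger}{(N-1)c}\Big\}\ \text{ if }c>0,\qquad \xi_\dagger=1\ \text{ if }c\le0.$$

**THEOREM 6:** *The strategy $\xi_\dagger$ is a symmetric equilibrium. In every symmetric equilibrium the value function is $u_\dagger$, and the total amount of experimentation is almost surely $\tau_\dagger$.*

The formula for $\xi_\dagger$ is the one in Theorem 9 of BH.

PROOF: Put $\theta_j=j\wedge\inf\{t:T_t>j\}$. As $T$ is left-continuous, $T_{\theta_j}\le j$, and $\theta_j\uparrow\theta$. Given $u$, let $X_t$ be $e^{-rT_t}u_t$ plus the part of the integral in (2) accrued by time $t$. If $u$ is regular, then before $\theta$ the drift of $X$ is $e^{-rT}/k$ times

$$(N-1)\xi G+\alpha(G-rc)-ru. \tag{4}$$

Suppose first that $u=u_\dagger$ and $\xi=\xi_\dagger$. If $\xi<1$, then $g_N=rc$ and $u=(N-1)\xi c$. If $\xi=1$, then $g_N=r(u+c)/N\ge rc$. In both cases (4), with $g_N$ in place of $G$, is nonpositive for all $\alpha$ and zero for $\alpha=\xi$. Since $G\le g_N$ and $u\ge0$, no strategy earns more than $u$.

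Now take $\alpha=\xi$. At almost all times before $\theta$ we have $\xi>0$ and $c\neq0$, hence $u>0$ and $G=g_N$. So $u_0=EX_{\theta_j}$. Moreover $e^{-rT_{\theta_j}}u_{\theta_j}\to0$. Indeed, either $T_{\theta_j}\to\infty$ or $\theta<\infty$, and in the latter case $u_\theta=0$, as otherwise $\xi$ would be bounded away from zero near $\theta$. Thus $\xi_\dagger$ earns $u_\dagger$ and is an equilibrium.

Conversely, let $\xi$ be a symmetric equilibrium with value function $u$. The deviations $\alpha=0$ and $\alpha=1$ give $u\ge m^+$, and (2) gives $u\le\bar u$. Deviating to a constant $\alpha>0$ until time $\varepsilon$ and then reverting gives $u_0\ge EX_\varepsilon$, while $\alpha=\xi$ gives equality. For $\alpha=1$ we have $T_\varepsilon\le\varepsilon$, so $u_0\ge Eu_\varepsilon-2rK\varepsilon$. The equality gives $u_0\le Eu_\varepsilon+rK\varepsilon$. Hence $u$ is regular. It follows that (4) is nonpositive for all rational $\alpha\in(0,1]$, and so for all $\alpha\in[0,1]$.

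For $\alpha=\xi$, $X$ is a martingale of a Brownian filtration with left-continuous paths, and is therefore continuous. Before $\theta$, (4) vanishes, so that $ru=\xi(NG-rc)$. If $\theta<\infty$ and $u_\theta>0$, then $1/\xi$ is bounded just before $\theta$. Then $T_\theta<\infty$ and $X$ jumps at $\theta$, a contradiction. So $\theta$ does not precede the first zero of $u$. Restarting at rational times, we conclude that almost everywhere on $\{u>0\}$ we have $\xi>0$, and (4) attains its maximum, zero, at $\alpha=\xi$.

On this set, therefore, $G\ge rc$. If $\xi=1$, then $G=r(u+c)/N$. If $\xi<1$, then $G=rc$ and $u=(N-1)\xi c<(N-1)c$. Either way $G=g_N(u,c)$. Where $u=0$ we have $c\ge0$, and (4) with $\alpha=1$ gives $G\le rc=g_N(0,c)$. Hence $u$ is a solution, and $u=u_\dagger$.

It remains to show that $\theta=0$ from a state at which $u=0$. By (4) with $\alpha=0$, the process $e^{-rNT/(N-1)}u$ under equilibrium play is a nonnegative supermartingale up to each $\theta_j$. It starts at zero, so $u=G=0$ before $\theta$. The identity $ru=\xi(NG-rc)$ then gives $c=0$ at almost all times before $\theta$, which forces $\theta=0$. *Q.E.D.*

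The first part of this proof also shows that a team cannot gain by experimenting more slowly than in (3). The drift of $u_{*n}$ satisfies $kG-rkc/n\le ru_{*n}$ for every total intensity $k\le n$.

## 4. THE TEAM PROBLEM

In this section we fix $n$, and choose the units of time and payoff so that $r=n/2$ as well as $\sigma=1$. Put

$$v=u_{*n}+c=\sup_\tau E\big[e^{-\tau/2}c_\tau^+\big],\qquad \mathcal C=\{v>c\}.$$

The function $v$ is positive and continuous. By Lemma 2 its drift is at most $v/2$, with equality on the continuation region $\mathcal C$. By interior parabolic regularity, $v$ is smooth on $\mathcal C$ and satisfies $\mathcal Av=v/2$ there.

### 4.1. *Three Preliminary Bounds*

We use a result of Ekström and Vaicenavicius (2016, Lemma 3.3 and Proposition 3.6). The range of $c(t,\cdot)$ is an open interval that does not depend on $t$, and if the posterior variance is written as $D=\Psi(t,c)$, then $\Psi$ is nonincreasing in $t$. Let $\kappa=D_y/D$.

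**LEMMA 7:** *On $\mathcal C$: (i) $-D\le v_y\le0$; (ii) $v\le c^++2D$; (iii) $v_{yy}-\kappa v_y\ge v$.*

Part (iii) says that, at a given posterior mean, the option to experiment loses value as data accumulate. Its proof uses a time change, as in Hobson (1998).

PROOF: (i) Paths of $Y$ driven by the same $B$ preserve their order, and $m$ is increasing in $y$. By (3), $u_{*n}=v+m$ is nondecreasing in $y$ and $v$ is nonincreasing.

(ii) Let $\Gamma$ be the sign of $m_t-m_0$, and let $E_\mu$ denote expectation when the drift is $\mu$. The relative entropy between the laws of the signal on $[0,t]$ under drifts $\mu$ and $m_0$ is $(\mu-m_0)^2t/2$. Pinsker's inequality therefore gives

$$E|m_t-m_0|=\int(\mu-m_0)\,(E_\mu\Gamma-E_{m_0}\Gamma)\,\pi(d\mu)\le D_0\sqrt t.$$

Since $|m_t-m_0|$ is a submartingale, for every $\tau$,

$$E\big[e^{-\tau/2}|m_\tau-m_0|\big]\le\int_0^\infty\tfrac12e^{-t/2}D_0\sqrt t\,dt\le2D_0.$$

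(iii) Start the clock at $t_0$ with opportunity cost $c_0$. Write $c_t=Z(\langle c\rangle_t)$, where $Z$ is a Brownian motion from $c_0$. The time $S(a)$ at which $\langle c\rangle$ reaches $a$ solves

$$S'(a)=\Psi(S(a),Z(a))^{-2},\qquad S(0)=t_0,$$

until it explodes, and is infinite thereafter. This equation has a unique solution, so $S$ is adapted to $Z$. Hence $v$ is the supremum of $E[e^{-(S(a)-t_0)/2}Z(a)^+]$ over stopping times $a$ of $Z$.

Now raise $t_0$, keeping $Z$ fixed. Solutions cannot cross, so $S$ rises. Then $S'$ weakly rises, and so does $S-t_0$. Thus $v$ is nonincreasing in $t$ along the level curves of $c$. Since $\mathcal Am=0$, these curves have slope $m+\kappa/2$. Therefore

$$0\ge\partial_tv+(m+\kappa/2)v_y=\tfrac12\,(v-v_{yy}+\kappa v_y).$$

*Q.E.D.*

### 4.2. *The Gradient Estimate*

If the posterior mean were a Brownian motion with constant volatility $A$, the team would stop at $c=A$. At a distance $x$ from this cutoff, measured in units of the driving noise, we would have

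$$c=A(1-x),\qquad v=Ae^{-x}. \tag{5}$$

For an arbitrary prior we use (5) to *define* functions $A$ and $x$ on $\mathcal C$. This is possible because $z=c/v<1$ there, and $(1-x)e^x$ decreases from 1 to $-\infty$ as $x$ ranges over $(0,\infty)$. Both functions are smooth and positive. We may call them the implied volatility and the implied distance to the cutoff.

**LEMMA 8:** *On $\mathcal C$, $x_y\ge1$.*

In the benchmark $x_y=1$. The lemma says that, under any of our priors, news moves the implied distance at least as fast as in the benchmark. The proof follows Bernstein's method of applying the maximum principle to a derivative. It needs no regularity of the boundary of $\mathcal C$.

PROOF: Put $q=x_y$, $\omega=A_y/A$, and $\delta=D/A$.

*Step 1: a priori bounds.* Differentiating (5) gives

$$\delta=q-(1-x)\omega,\qquad \omega=q+v_y/v. \tag{6}$$

By Lemma 7(i),

$$xe^xq=-z_y=(Dv+cv_y)/v^2\ge D(v-c^+)/v^2>0.$$

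Together with (6) and Lemma 7(i) and (ii), this gives

$$q>0,\qquad|\omega|\le q+\delta e^x,\qquad\delta\ge\tfrac12\big(e^{-x}-(1-x)^+\big)>0. \tag{7}$$

*Step 2: an equation for $q$.* Let $\mathcal K$ be any operator consisting of $\frac12\partial_{yy}$ plus first-order terms. Suppose that $\mathcal Kc=0$ and $\mathcal Kv=\rho v/2$ for some function $\rho$. By (5), these equations read

$$(1-x)\frac{\mathcal KA}{A}=\mathcal Kx+\omega q,\qquad\frac{\mathcal KA}{A}-(\mathcal Kx+\omega q)+\frac{q^2}2=\frac\rho2.$$

Hence

$$\frac{\mathcal KA}A=\frac{\rho-q^2}{2x},\qquad\mathcal Kx+\omega q=\frac{(1-x)(\rho-q^2)}{2x}. \tag{8}$$

We use (8) twice. First take $\mathcal K=\mathcal A$ and $\rho=1$. This gives

$$\mathcal Ax+\omega q=\frac{(1-x)(1-q^2)}{2x}. \tag{9}$$

Differentiating in $y$ and recalling that $m_y=D$, we obtain

$$\mathcal Aq+Dq+\omega q_y+q\omega_y=-\frac{q(1-q^2)}{2x^2}-\frac{(1-x)qq_y}x. \tag{10}$$

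Next take $\mathcal K=\frac12(\partial_{yy}-\kappa\partial_y)$. Then $\mathcal Kc=0$, and the corresponding $\rho$ is at least 1 by Lemma 7(iii). Now (8) reads

$$\omega_y+\omega^2-\kappa\omega=\frac{\rho-q^2}x,\qquad q_y-\kappa q+2\omega q=\frac{(1-x)(\rho-q^2)}x.$$

Multiply the first equation by $q$ and subtract $\omega$ times the second. This eliminates $\kappa$ and, by (6), leaves

$$q\omega_y=q\omega^2+\omega q_y+(\rho-q^2)\delta/x. \tag{11}$$

Define

$$\mathcal G=\mathcal A+\Big(2\omega+\frac{(1-x)q}x\Big)\partial_y,\qquad R=\frac\delta x+\frac q{2x^2}>0.$$

Substituting (11) in (10), we find that

$$\mathcal Gq=-Dq-q\omega^2-\frac{(\rho-1)\delta}x-(1-q^2)R\le-(1-q^2)R. \tag{12}$$

*Step 3: a barrier.* By (9), $\mathcal Gx=\omega q+(1-x)(1+q^2)/(2x)$. Hence, using (6),

$$\mathcal G(x-\log x)=\frac{q(\delta-q)}x-\frac{(1-x)^2(1+q^2)}{2x^2}+\frac{q^2}{2x^2}\le qR. \tag{13}$$

*Step 4: the minimum principle.* Suppose that $q<\eta<1$ at some point of $\mathcal C$. Fix $\varepsilon\in(0,(1-\eta^2)/2]$ so small that $q+\varepsilon(x-\log x)<\eta$ at that point. For all small $\varepsilon'>0$, the function

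$$H=q+\varepsilon(x-\log x)+\varepsilon'\big(t+\sqrt{1+y^2}\big)$$

takes a value below $\eta$.

On the set $\{H\le\eta\}$, the state is bounded, $q\le\eta$, and $x$ lies in a compact interval $I\subset(0,\infty)$ that does not depend on $\varepsilon'$. Since $z=c/v$ is continuous on the whole state space, this set is a compact subset of $\mathcal C$. So $H$ attains its minimum there. At the minimum $H_y=0$, $H_{yy}\ge0$, and $\partial_tH\ge0$, including when $t=0$. Thus $\mathcal GH\ge0$.

On the other hand, when $x\in I$ and $q\le1$, (7) shows that $R$ is bounded away from zero and that the coefficients of $\mathcal G$ are bounded by a multiple of $R$. Hence $\mathcal G(t+\sqrt{1+y^2})\le CR$, with $C$ independent of $\varepsilon'$. By (12) and (13), at the minimum,

$$\mathcal GH\le\big(-(1-\eta^2)+\varepsilon+C\varepsilon'\big)R\le(-\varepsilon+C\varepsilon')R.$$

This is negative for small $\varepsilon'$, a contradiction. *Q.E.D.*

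## 5. THE ENCOURAGEMENT EFFECT: AN UPPER BOUND

### 5.1. *The Benchmark*

Let $N\ge2$. The left side of (1) is increasing in $n$, is less than $N^{3/2}$ at $n=1$, and exceeds it at $n=2$. So (1) has a unique root $n_N\in(1,2)$. For fixed $n<2$, $N^{3/2}-(N+n-2)^{3/2}$ increases to infinity with $N$. Hence $n_N\uparrow2$.

**LEMMA 9:** *Let $n=n_N$. There is a positive convex $C^2$ function $\varphi$ on $[0,\infty)$ such that*

$$\varphi(0)=1,\qquad\varphi'(0)=-1,\qquad\varphi''=n\max\{1-x,\varphi/N\}. \tag{14}$$

*The function $F$ defined by $F\big((1-x)e^x\big)=e^x\varphi(x)$ is concave and $C^2$ on $(-\infty,1]$, with $F(1)=1$ and $F'(1)=1-n$.*

Equation (14) is the equilibrium equation for $u+c$ in the benchmark with $A=1$, with the cutoff placed at $x=0$. So $n_N$ is the size of the team that, in the benchmark, stops exactly where the $N$ players do.

PROOF: Put $\lambda=\sqrt{n/N}$ and $\nu=\sqrt{(N+n-2)/N}$. Both lie in $(0,1)$, and

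$$\lambda^3+\nu^3=1,\qquad\nu^2-\lambda^2=1-2/N.$$

Since $\lambda+\nu>1$, the number $d=(1-\nu)/\lambda$ lies in $(0,1)$. Let $x_0=1-d$, and define

$$\varphi(x)=\begin{cases}1-x+nx^2(3-x)/6&\text{if }x\le x_0,\\ Nd\,e^{-\lambda(x-x_0)}&\text{if }x>x_0.\end{cases}$$

Put $\chi=\varphi+(1-x)\varphi'$. On the first piece,

$$\varphi''=n(1-x),\qquad\varphi'=-1+\tfrac n2\big(1-(1-x)^2\big),\qquad\chi=\tfrac n3\big(1-(1-x)^3\big).$$

At $x_0$ these give

$$\varphi'=-1+\tfrac N2\big(\lambda^2-(1-\nu)^2\big)=-N(1-\nu)=-\lambda Nd,$$

$$\chi=\tfrac N{3\lambda}\big(1-\nu^3-(1-\nu)^3\big)=N\nu d.$$

Hence $\varphi=\chi-d\varphi'=Nd$ and $\varphi''=\lambda^2Nd$ at $x_0$, and the two pieces join to second order. The function $\varphi$ is positive and convex. The convex function $\varphi-N(1-x)$ is negative at 0 and zero at $x_0$, so it is negative before $x_0$ and positive after. This proves (14).

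With $z=(1-x)e^x$, differentiation gives

$$F'=-\frac{\varphi+\varphi'}x,\qquad F-zF'=\frac{e^x\chi}x,\qquad F''=-\frac{\chi-x\varphi''}{x^3e^x}. \tag{15}$$

On the first piece $\chi-x\varphi''=nx^3/3$. On the second, $\chi-x\varphi''=(1-\lambda)(1+\lambda x)\varphi$. So $F$ is concave. Near $x=0$ we have $F'=1-n+nx^2/6$ and $F''=-ne^{-x}/3$, which gives the claims at $z=1$. *Q.E.D.*

### 5.2. *The Bound*

We state the main result for general $s$ and $\sigma$.

**THEOREM 10:** *For every prior with compact support and mass on both sides of $s$, every $r,\sigma>0$, and every $N\ge2$, the symmetric-equilibrium payoff satisfies*

$$u_{*1}-s\;\le\;u_\dagger-s\;\le\;n_N\,(u_{*n_N}-s).$$

*In particular, the players stop wherever a team of size $n_N$ stops.*

In the benchmark, $F$ converts the team's value into the equilibrium value exactly. Under a general prior the argument of $F$ is more volatile, by Lemma 8. As $F$ is concave, the converted value then drifts upward no faster than equilibrium requires, which makes it an upper bound.

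PROOF: The first inequality is in Lemma 5. For the second, put $n=n_N$ and adopt the normalizations of Section 4. Let

$$V=vF(c/v),\qquad U=V-c.$$

On $\mathcal C$ we have $V=A\varphi(x)\ge A(1-x)^+=c^+$. Off $\mathcal C$ we have $V=v=c>0$. Hence $U\ge m^+$. By concavity, $F(z)\le1+(n-1)(1-z)$, and so

$$U\le n(v-c)=n\,u_{*n}. \tag{16}$$

In particular $U$ is bounded.

Extend $F$ to a $C^2$ function on $\mathbb R$. Since $c$ is a martingale, Itô's formula shows that the finite-variation part of $dU$ is

$$(F-zF')\,G\,dt+\tfrac12vF''\,d\langle z\rangle,$$

where $G$ is the drift of $v$.

Off $\mathcal C$ we have $F-zF'=n$, $G\le v/2=c/2$, and $F''\le0$. So the drift of $U$ is at most $nc/2=rc\le g_N(U,c)$.

On $\mathcal C$ we have $G=v/2$ and $d\langle z\rangle=(xe^xq)^2dt$, where $q=x_y\ge1$ by Lemma 8. By (15) and (14), the drift of $U$ is

$$\frac A{2x}\Big(\chi-q^2(\chi-x\varphi'')\Big)\le\frac{A\varphi''}2=r\max\Big\{c,\frac VN\Big\}=g_N(U,c).$$

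Thus $U_t-\int_0^tg_N(U,c)$ is a local supermartingale. It is bounded on bounded intervals, so it is a supermartingale. Lemma 4 gives $u_\dagger\le U$, and (16) completes the proof. *Q.E.D.*

### 5.3. *Consequences for Learning*

Let $\tau_{*n}$ be the first time at which $u_{*n}=s$, which is the total experimentation of a team of size $n$. Let $y_0(t)$ be the cumulative payoff at which $m=s$.

**COROLLARY 11:** *Under the assumptions of Theorem 10:*

*(i) along every signal path, $\tau_{*1}\le\tau_\dagger\le\tau_{*n_N}\le\tau_{*2}$;*

*(ii) for every true value of $\mu$, the probability that $\tau_\dagger<\infty$ has a positive lower bound that does not depend on $N$;*

*(iii) the players stop at every state with $y_0(t)-y\ge\sigma\sqrt{n_N/(2r)}$.*

By (iii), no such prior and no number of players can make the equilibrium tolerate a shortfall of $\sigma/\sqrt r$ from the break-even level.

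PROOF: Part (i) is immediate.

For (ii), note that $\tau_{*2}$ is optimal in (3) and that $u_{*2}>m$. So $\tau_{*2}\le t$ with positive probability for some finite $t$. The laws of the signal on $[0,t]$ under different drifts are equivalent, so this event has positive probability under every $\mu$.

For (iii), use the units of Section 4 with $n=n_N$. One unit of $y$ is then $\sigma\sqrt{n_N/(2r)}$ original units. Suppose that $(t,y)\in\mathcal C$ and $y<y_0(t)$. The segment from $y$ to $y_0(t)$ lies in $\mathcal C$, because $u_{*n}$ is nondecreasing in $y$. Since $x=1$ at $y_0(t)$, Lemma 8 gives $0<x(t,y)\le1-(y_0(t)-y)$. *Q.E.D.*

## 6. THE ENCOURAGEMENT EFFECT: TWO STATES

Suppose now that $\mu\in\{l,h\}$, where $l<s<h$. Let $p$ be the probability of $h$, let $b=(s-l)/(h-l)$ be the break-even belief, and let $\gamma=2r\sigma^2/(h-l)^2$.

We use two results of BH. First (their Section 5.1), the cutoff belief $p_{*n}$ of a team of size $n$ satisfies

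$$\frac{p_{*n}}{1-p_{*n}}=\frac{\zeta-1}{\zeta+1}\cdot\frac b{1-b},\qquad\zeta=\sqrt{1+4\gamma/n}. \tag{17}$$

Second (their Lemma 6 and equation (10)), the equilibrium value function is continuous on $[0,1]$, is $C^1$ on $(0,1)$, and lies between $\max\{s,m\}$ and $(1-p)s+ph$. It equals $s$ up to a cutoff $p_\dagger\in(0,b)$, and above the cutoff it satisfies

$$p^2(1-p)^2u''=\gamma\max\{s-m,(u-m)/N\}. \tag{18}$$

After normalization this function is a solution in the sense of Definition 3, so it is our $u_\dagger$.

### 6.1. *Many Players*

**THEOREM 12:** *Let $w>1$ solve $w-1-\log w=1/\gamma$. As $N\to\infty$, $p_\dagger$ decreases to the belief $p_\#>0$ given by*

$$\frac{p_\#}{1-p_\#}=\frac1w\cdot\frac b{1-b}.$$

*This is the cutoff of a team of size*

$$n_\#=\frac{(w-1)^2}{w\,(w-1-\log w)}.$$

Note that $n_\#\to1$ as $r\to0$, and $n_\#\to2$ as $r\to\infty$. On this scale, even an unlimited number of companions adds almost nothing when players are very patient.

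PROOF: The cutoff is nonincreasing in $N$ by Lemma 5, and is at least $p_{*2}>0$ by Corollary 11. Let $p_\#$ be its limit. We have $u(p_\dagger)=s$, $u'(p_\dagger)=0$, and $u(1)=h$. Taylor's formula and (18) therefore give

$$h-s=\gamma\int_{p_\dagger}^1\frac{\max\{s-m,(u-m)/N\}}{p^2(1-p)}\,dp.$$

Since $0\le u-m\le(1-p)(s-l)$, we may pass to the limit by dominated convergence. Dividing by $h-l$, we obtain

$$1-b=\gamma\int_{p_\#}^b\frac{b-p}{p^2(1-p)}\,dp=\gamma(1-b)(w-1-\log w), \tag{19}$$

where $w$ is the ratio of the odds at $b$ to the odds at $p_\#$. Finally, setting $(\zeta+1)/(\zeta-1)=w$ in (17) gives $n=\gamma(w-1)^2/w$. *Q.E.D.*

BH derive the correct limiting differential equation, but propose a solution with cutoff zero. The integral defining that solution diverges, as does the integral in (19) if its lower limit is zero. Their conclusion that payoffs stay bounded away from the full-information payoff survives, since $u_\dagger$ is convex and equals $s$ on $[0,p_\#]$ for every $N$.

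### 6.2. *Sharpness*

**THEOREM 13:** *(i) For every $N\ge2$ and $n<n_N$, there are parameters and a two-point prior at which the team of size $n$ stops but the $N$ players continue.*

*(ii) For every $n>1$, there are parameters and a two-point prior at which the team of size $n$ continues but the $N$ players stop, whatever $N$ may be.*

Thus neither of the team sizes 1 and $n_N$ in Theorem 10 can be improved.

PROOF: (i) Take $s=0$, $\sigma=1$, $r=n_N/2$, and $l=-h$, so that $D=h^2-m^2$. Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)^2>\sqrt{n/n_N}$. With $\varphi$ as in Lemma 9, choose $L>1$ such that $\varphi(L)<\varphi(\varepsilon)-(1-\varepsilon)$. Then choose $h>0$ with $L^2h^2\le\varepsilon$. In this proof $A$ is the constant $(1-\varepsilon)h^2$, and

$$x=1+m/A,\qquad W=A\big(\varphi(x)-\varphi(L)\big)-c.$$

Start from the prior at which $x=\varepsilon$. There $W>0$ and $c=(1-\varepsilon)^2h^2$.

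While $0\le x\le L$ we have $|m|\le Lh^2<h$, and hence $D\ge A$. The drift of $W$ is then

$$\frac{D^2\varphi''}{2A}\ge\frac{A\varphi''}2\ge g_N(W,c).$$

Since $m_t\to\pm h$, the process $x$ leaves $(0,L)$ in finite time, and at that time $W\le m^+\le u_\dagger$. Until $W\le u_\dagger$ first holds, $W-u_\dagger$ is a bounded submartingale, because the drift of $u_\dagger$ is at most $g_N(u_\dagger,c)\le g_N(W,c)$. Hence $u_\dagger\ge W>0$ at the initial prior, and the players continue.

By (17), the team of size $n$ stops whenever $c\ge h/\zeta$, where $\zeta^2=1+n_N/(nh^2)$. Since $h/\zeta<h^2\sqrt{n/n_N}<(1-\varepsilon)^2h^2$, it stops at this prior.

(ii) Choose $\gamma$ so small that $n_\#<n$, and take the prior $p_\#$. Then $p_{*n}<p_\#\le p_\dagger$ for every $N$. *Q.E.D.*

## 7. CONCLUSION

With Brownian payoffs and any compactly supported prior, the encouragement effect in symmetric Markov equilibrium is worth less than one cooperating partner. Equation (1) gives its exact worth in the most favorable case.

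The result has three limitations. First, it bounds how far experimentation goes. Additional players can still raise payoffs by speeding up learning at optimistic beliefs. Second, it concerns symmetric Markov equilibria only. Hörner, Klein, and Rady (2022) show that, with two states and frequent actions, equilibria that punish deviations can approach efficiency. Third, the proof uses the Gaussian form of the noise and the boundedness of the prior's support. We make no claim about unbounded priors or about payoffs with jumps.

## REFERENCES

BOLTON, P., AND C. HARRIS (1999): "Strategic Experimentation," *Econometrica*, 67, 349–374.

——— (2000): "Strategic Experimentation: The Undiscounted Case," in *Incentives, Organization, and Public Economics*, ed. by P. J. Hammond and G. D. Myles. Oxford: Oxford University Press.

EKSTRÖM, E., AND J. VAICENAVICIUS (2016): "Optimal Liquidation of an Asset under Drift Uncertainty," *SIAM Journal on Financial Mathematics*, 7, 357–381. (Numbering as in arXiv:1509.00686.)

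EL KAROUI, N., C. KAPOUDJIAN, E. PARDOUX, S. PENG, AND M. C. QUENEZ (1997): "Reflected Solutions of Backward SDE's, and Related Obstacle Problems for PDE's," *Annals of Probability*, 25, 702–737.

HOBSON, D. G. (1998): "Volatility Misspecification, Option Pricing and Superreplication via Coupling," *Annals of Applied Probability*, 8, 193–205.

HÖRNER, J., N. KLEIN, AND S. RADY (2022): "Overcoming Free-Riding in Bandit Games," *Review of Economic Studies*, 89, 1948–1992.

KELLER, G., AND S. RADY (2010): "Strategic Experimentation with Poisson Bandits," *Theoretical Economics*, 5, 275–311.

——— (2020): "Undiscounted Bandit Games," *Games and Economic Behavior*, 124, 43–61.

KELLER, G., S. RADY, AND M. CRIPPS (2005): "Strategic Experimentation with Exponential Bandits," *Econometrica*, 73, 39–68.

LI, S. (2021): "Strategic Exploration for Innovation," working paper.

PESKIR, G., AND A. SHIRYAEV (2006): *Optimal Stopping and Free-Boundary Problems*. Basel: Birkhäuser.
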